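\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\PASE}{P_{\mathrm{ASE}}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\EG}{E_{\mathrm{G}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\cB}{\mathcal{B}}

\title{Reliability of a Nonlinear Optical Channel\\with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In the finite-memory Gaussian noise (GN) model of a fiber-optic link, the nonlinear noise variance is $\eta$ times the cube of the power averaged over $2N+1$ symbols. The error exponent of this channel is compared with that of the regular GN model. The zero-rate exponent is found in closed form for every $N\ge1$, provided that the peak signal-to-noise ratio (SNR) is at least 20~dB and the power is at most $0.9(2N+1)/(N+1)$ times the optimal power of the regular model. It equals the regular exponent with $\eta$ multiplied by $((N+1)/(2N+1))^3$, and the codes that attain it are locally close to pulse trains of period $N+1$. This factor tends to $1/8$, so the two models disagree even for long memory. The disagreement persists at small positive rates, where the long-memory exponent is up to twice the regular one. Above the critical rate, in contrast, the long-memory exponent is exactly that of the regular model with optimal power back-off, if the SNR is at least 15.6~dB. Finally, for every $N\ge1$, the zero-rate exponent grows as $(3/4)\ln P$ at high power $P$.
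\end{abstract}

\section{Introduction}

Long-haul coherent links are commonly designed using the Gaussian noise (GN) model, which represents the Kerr distortion as additive noise whose variance is cubic in the launch power \cite{splett,poggiolini}. The signal-to-noise ratio (SNR) of such a link has a peak value $s^*$, which is reached at a finite power $P^*$.

The GN model is derived for independent, identically distributed (i.i.d.) symbols. To accommodate coded and nonstationary inputs, Agrell, Alvarado, Durisi, and Karlsson \cite{agrell} replaced the launch power by the empirical power in a sliding window of $2N+1$ symbols. They compared the resulting \emph{finite-memory GN model} with the regular one in terms of uncoded error rates and capacity.

In this paper, the models are compared in terms of the \emph{reliability function}, which is the exponential rate at which the error probability of the best code decays with the block length. We ask whether the regular GN model predicts this exponent correctly once the memory is long, and what the best codes look like when it does not.

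The answer depends on the rate. Pulses that are $N+1$ slots apart lie outside each other's windows. In a train of such pulses, the window power at the pulses is only about half the average power, and the strong noise falls on the empty slots. This improves the SNR at the price of unused slots, which is a good trade at low rates and a bad one at high rates.

The main contributions are converses. At zero rate, we prove that no code beats the pulse train and that optimal codes must resemble it. This holds for every $N\ge1$ if $s^*\ge100$ and $P\le0.9P^*(2N+1)/(N+1)$. The link studied in \cite{agrell} has $s^*\approx107$. For arbitrary parameters, we give bounds that determine the high-power growth of the zero-rate exponent. At positive rates, we determine the long-memory exponent in two regimes: as the rate tends to zero, and at all rates above the critical rate if the SNR is at least $36$. At intermediate rates, we obtain only bounds.

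Earlier work on this model has focused on achievable rates and effective SNR. Shenoy and Sharma \cite{shenoy} improved the capacity lower bound of \cite{agrell}, and Wu \emph{et al.} \cite{wu} related the effective SNR of shaped sequences to the variance of their windowed energy. To our knowledge, the error exponent has not been studied. For a related channel, whose noise variance is linear in the past energies, Koch \emph{et al.} \cite{koch} used both isolated pulses and signaling through the noise variance to lower-bound the capacity. Our zero-rate constructions use the same two devices.

The reliability of the additive white Gaussian noise (AWGN) channel was found by Shannon \cite{shannon} at zero rate and above the critical rate. The zero-rate exponent of discrete memoryless channels is due to Shannon, Gallager, and Berlekamp \cite{sgb}. Merhav \cite{merhav} extended it to finite-state channels whose state is determined by the input. With a fixed finite constellation, the present model is of this type, but the resulting optimization has a dimension exponential in $N$. Here the input alphabet is unrestricted and the optimization is solved. Our selection of a confusable pair of codewords is a compactness version of the Ramsey-type arguments in \cite{blinovsky,wang}, and the last step of the high-rate converse is Haroutunian's change of measure \cite{haroutunian}.

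The models are defined in Sec.~\ref{sec:model}. Zero rate is treated in Sec.~\ref{sec:zero} and positive rates in Sec.~\ref{sec:pos}. Sec.~\ref{sec:concl} discusses the results, and the longer proofs are given in the appendices.

\emph{Notation:} Rates and exponents are in nats per complex symbol. Vectors are boldface, $\E$ denotes expectation, and $D(\cdot\|\cdot)$ denotes relative entropy. The circularly symmetric complex Gaussian distribution with mean $x$ and variance $v$ is $\CN(x,v)$.

\section{Channel Models and Error Exponents}\label{sec:model}

\subsection{The Regular and Finite-Memory GN Models}

Let $\rho(t)=\PASE+\eta t^3$, where $\PASE>0$ is the amplifier noise power and $\eta>0$ is the nonlinear coefficient. Let $N\ge1$ and $L=2N+1$. The finite-memory GN model \cite{agrell} is
\begin{equation}\label{eq:channel}
Y_k=x_k+Z_k\sqrt{\rho(A_k)},\qquad
A_k=\frac1L\sum_{i=k-N}^{k+N}p_i,\qquad p_i=|x_i|^2,
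\end{equation}
where the $Z_k$ are i.i.d.\ $\CN(0,1)$. The input is zero outside $1,\dots,n$, and the receiver observes $Y_1,\dots,Y_n$.

In the regular GN model, $A_k$ is replaced by the launch power $P$. This gives an AWGN channel with SNR $P/\rho(P)$, whose maximum $s^*$ is attained at $P^*=(\PASE/(2\eta))^{1/3}$. With
\begin{equation}
r(t)=\frac{2+t^3}{3},\qquad h(t)=\frac{t}{r(t)},
\end{equation}
we have $P/\rho(P)=s^*h(P/P^*)$. Differentiation gives
\begin{equation}\label{eq:der}
h'(t)=\frac{6(1-t^3)}{(2+t^3)^2},\quad
h''(t)=-\frac{18t^2(4-t^3)}{(2+t^3)^3},\quad
\Bigl(\frac1r\Bigr)'=-h^2,\quad
0\le(\ln r)'(t)\le\min\Bigl\{1.26,\frac3t\Bigr\}.
\end{equation}

For $\kappa>0$, define
\begin{equation}\label{eq:skappa}
s_\kappa(P)=\max_{0\le Q\le P}\frac{Q}{\PASE+\eta\kappa^3Q^3}
=\frac{s^*}{\kappa}\,h\Bigl(\min\Bigl\{\frac{\kappa P}{P^*},1\Bigr\}\Bigr).
\end{equation}
This is the SNR of the regular model with coefficient $\eta\kappa^3$ when the transmitter may back off its power. Our benchmark is $s_1(P)$. The function $s_\kappa(P)$ is nonincreasing in $\kappa$ and, by \eqref{eq:der}, concave and nondecreasing in $P$.

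\subsection{The Reliability Function}

A code of length $n$ and power $P$ consists of $M$ codewords with $\|\bx\|^2\le nP$ and a decoder.\footnote{Equality is required in \cite{agrell}. Our converses cover that case. Our codes can be made to satisfy it by appending $N$ zeros and one symbol that carries the missing energy.} Its average error probability is $\Pe$. Let $\Pe^*(n,R)$ be the infimum of $\Pe$ over codes with $M\ge e^{nR}$. The reliability function of \eqref{eq:channel} is
\begin{equation}
E_N(R,P)=\limsup_{n\to\infty}-\frac1n\ln\Pe^*(n,R)\quad(R>0),\qquad
E_N(0,P)=\lim_{R\downarrow0}E_N(R,P).
\end{equation}
The reliability function of the complex AWGN channel with SNR $s$ is defined in the same way and is denoted by $\EG(R,s)$.

We use three classical results \cite{shannon}, \cite[Sec.~7.4]{gallager}:
\begin{align}
\EG(R,s)&\le\EG(0,s)=s/2,\label{eq:G0}\\
\EG(R,s)&\ge\tfrac s2\bigl(1-\sqrt{1-e^{-R}}\bigr),
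&&R\le\ln\bigl(\tfrac12+\tfrac12\sqrt{1+s^2/4}\bigr),\label{eq:Gex}\\
\EG(R,s)&=\Esp(R,s),
&&R\ge\Rcr(s)=\ln\bigl(\tfrac12+\tfrac s4+\tfrac12\sqrt{1+s^2/4}\bigr).\label{eq:Gsp}
\end{align}
The sphere-packing exponent $\Esp$ is continuous for $R,s>0$. It can be written as \cite{nakiboglu}
\begin{equation}\label{eq:Esp}
\Esp(R,s)=\sup_{0<\theta<1}\frac{1-\theta}{\theta}\bigl(I_\theta(s)-R\bigr),\qquad
I_\theta(z)=\min_{m\ge1}\Bigl\{\frac{\theta z}{\beta}+\frac{\ln\beta-\theta\ln m}{1-\theta}\Bigr\},
\end{equation}
where $\beta=\theta m+1-\theta$. The expression in braces is the R\'enyi divergence of order $\theta$ of $\CN(\sqrt z,1)$ from $\CN(0,m)$. As $\theta$ goes from $0$ to $1$, $I_\theta(z)$ increases continuously from $0$ to $\ln(1+z)$.

\subsection{The SNR Budget of a Codeword}

A set of $N+1$ consecutive slots will be called a \emph{run}. A run is contained in the window of each of its slots, and it fills the fraction
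\begin{equation}
\kappa_N=\frac{N+1}{2N+1}\in\Bigl(\frac12,\frac23\Bigr]
\end{equation}
of that window.

\begin{lemma}\label{lem:budget}
If $\sum_{k=1}^np_k\le nP$, then $\sum_{k=1}^n p_k/\rho(A_k)\le(n+N)s_{\kappa_N}(P)$.
\end{lemma}
\begin{IEEEproof}
Cover $1,\dots,n$ by disjoint runs of total length at most $n+N$. In a run of mean power $Q$, every slot has $A_k\ge\kappa_NQ$. The run therefore contributes at most $(N+1)s_{\kappa_N}(Q)$. Now apply Jensen's inequality.
\end{IEEEproof}

\section{Zero-Rate Exponent}\label{sec:zero}

\subsection{Pulse Trains and Their Optimality}

For two codewords $\bx$ and $\bx'$, write $\rho_k=\rho(A_k)$ and $\rho'_k=\rho(A'_k)$. The Bhattacharyya distance between their output distributions is $\sum_kb_k$, where
\begin{equation}\label{eq:bhat}
b_k=\frac{|x_k-x'_k|^2}{2(\rho_k+\rho'_k)}+g_k,\qquad
g_k=\ln\cosh\Bigl(\frac12\ln\frac{\rho_k}{\rho'_k}\Bigr).
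\end{equation}
A code whose distances are all at least $d$ has $\Pe\le Me^{-d}$ under maximum-likelihood decoding.

For every small $\delta>0$, the Gilbert--Varshamov bound provides binary codes of positive rate and relative distance $1/2-\delta$. Send their bits as pulses $\pm\sqrt{(N+1)Q}$, each followed by $N$ zeros, where $Q=\min\{P,P^*/\kappa_N\}$. At the pulses, $A_k=\kappa_NQ$, so each differing bit contributes $(N+1)s_{\kappa_N}(P)$ to the distance. Letting $R\to0$ and then $\delta\to0$ gives
\begin{equation}\label{eq:train}
E_N(0,P)\ge\tfrac12s_{\kappa_N}(P).
\end{equation}

Lemma~\ref{lem:budget} alone does not give a converse, because codewords can also be told apart by their noise variances, through the terms $g_k$. The next theorem gives conditions under which this never pays.

\begin{theorem}\label{th:exact}
If $s^*\ge100$, $N\ge1$, and $0<P\le0.9P^*/\kappa_N$, then
\begin{equation}\label{eq:exact}
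E_N(0,P)=\frac12\cdot\frac{P}{\PASE+\eta\bigl(\frac{N+1}{2N+1}P\bigr)^3}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

We call a run of a codeword \emph{$\delta$-pulsed} if one of its energies $p_k$ is within $\delta$ of $(N+1)P$ and all the others are at most $\delta$. A codeword whose runs are all $0$-pulsed is a pulse train of period $N+1$.

\begin{corollary}\label{cor:train}
Under the assumptions of Theorem~\ref{th:exact}, consider codes of power $P$ with $n\to\infty$, $M\to\infty$, and $\Pe\le e^{-nE_N(0,P)+o(n)}$. For every $\delta>0$, a uniformly chosen run of a uniformly chosen codeword is $\delta$-pulsed with probability tending to one.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

\subsection{Arbitrary Power and SNR}

Some restriction on the power is necessary in Theorem~\ref{th:exact}, since at very high power it is better to switch the nonlinear noise on and off.

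\begin{theorem}\label{th:bounds}
For all $s^*>0$, $N\ge1$, and $P>0$, with $t=P/P^*$,
\begin{equation}
\max\Bigl\{\frac{s_{\kappa_N}(P)}2,\ \frac14\ln\frac{1+4t^3}{4}\Bigr\}
\le E_N(0,P)\le
\frac{s_{\kappa_N}(P)}2+\frac14\ln(1+32t^3)+\frac34 .
\end{equation}
In particular, $E_N(0,P)=\frac34\ln(P/P^*)+O(1)$ as $P\to\infty$, uniformly in $N$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:bounds}.
\end{IEEEproof}

\subsection{Numerical Results}

The 700~km link in \cite{agrell} has $\PASE=4.1\cdot10^{-6}$~W, $\eta=7244~\mathrm{W}^{-2}$, and $N\approx50$. Hence $P^*=0.657$~mW and $s^*=106.8$, and Theorem~\ref{th:exact} applies. Table~\ref{tab} evaluates \eqref{eq:exact} at the highest power that the theorem covers. The gap between the models widens as $N$ increases, whereas their uncoded error rates approach each other \cite{agrell}.

\begin{table}[h]
\centering
\caption{Zero-rate exponents at $P=0.9P^*/\kappa_N$.}\label{tab}
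\begin{tabular}{c|c|c|c|c}
\hline
$N$ & $P$ [mW] & Finite-memory model & Regular model at $P$ & Regular model at $P^*$\\
\hline
1 & 0.886 & 79.2 & 48.5 & 53.4\\
2 & 0.985 & 88.0 & 44.7 & 53.4\\
10 & 1.128 & 100.8 & 38.9 & 53.4\\
50 & 1.170 & 104.6 & 37.2 & 53.4\\
\hline
\end{tabular}
\end{table}

\section{Positive Rates and Long Memory}\label{sec:pos}

\subsection{Comparison with AWGN Channels}

A pulse train uses a vanishing fraction of the slots as $N\to\infty$. To support a fixed rate, we widen the pulses into bursts with duty cycle $\lambda$. For the converse, we use the fact that the noise variance changes too slowly to carry a fixed rate. Every code therefore has a subcode of almost the same rate whose codewords produce almost the same variances.

\begin{theorem}\label{th:sandwich}
Fix $P,R>0$, $0<\delta<\min\{R,s_1(P)\}$, and $0<\lambda<1/2$, and let $\kappa=1/(2-2\lambda)$. For all sufficiently large $N$,
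\begin{align}
E_N(R,P)&\ge\EG\bigl(R+\delta,\ s_1(P)-\delta\bigr),\label{eq:flat}\\
E_N(R,P)&\ge\lambda\,\EG\bigl(R/\lambda+\delta,\ s_\kappa(P)/\lambda-\delta\bigr),\label{eq:burst}\\
E_N(R,P)&\le\EG\bigl(R-\delta,\ s_{1/2}(P)+\delta\bigr)+\delta.\label{eq:upper}
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sandwich}.
\end{IEEEproof}

In this sense, the long-memory channel lies between the regular GN models with coefficients $\eta$ and $\eta/8$. The latter gives the correct exponent as the rate tends to zero.

\begin{corollary}\label{cor:low}
For all $s^*>0$ and $P>0$,
\begin{equation}\label{eq:lowlimit}
\lim_{R\downarrow0}\liminf_{N\to\infty}E_N(R,P)
=\lim_{R\downarrow0}\limsup_{N\to\infty}E_N(R,P)=\tfrac12s_{1/2}(P).
\end{equation}
For $P\ge2P^*$, this limit is $s^*$, twice the largest exponent of the regular model at any rate and power. Moreover, if $s^*\ge1$, $P\ge1.6P^*$, and $0<R\le0.03$, then $\liminf_NE_N(R,P)>s^*/2$.
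\end{corollary}
\begin{IEEEproof}
The upper bound in \eqref{eq:lowlimit} follows from \eqref{eq:upper} and \eqref{eq:G0}. For the lower bound, insert \eqref{eq:Gex} into \eqref{eq:burst} and let $\delta$, $R$, and $\lambda$ tend to zero, in this order. For the last claim, take $\lambda=1/5$, which gives the lower bound $0.8s^*(1-\sqrt{1-e^{-0.15}})>0.501s^*$.
\end{IEEEproof}

The right-hand side of \eqref{eq:lowlimit} is bounded in $P$. By Theorem~\ref{th:bounds}, the limits $R\to0$ and $N\to\infty$ therefore do not commute at sufficiently high power.

\subsection{High Rates}

\begin{theorem}\label{th:high}
Let $s=s_1(P)$. If $s\ge36$ and $R\ge\Rcr(s)$, then
\begin{equation}
\lim_{N\to\infty}E_N(R,P)=\EG(R,s)=\Esp(R,s).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:high}.
\end{IEEEproof}

For the link in \cite{agrell}, the SNR condition holds for all $P\ge0.15$~mW. If $P\ge P^*$, the theorem covers all rates from about $5.75$~bit/symbol upward, and the limiting exponent reaches zero at $6.75$~bit/symbol.

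\section{Discussion and Conclusions}\label{sec:concl}

At high rates and high SNR, the regular GN model with back-off predicts the long-memory error exponent exactly. At low rates, it underestimates the exponent by a factor of up to two, however long the memory is. Under the conditions of Theorem~\ref{th:exact}, the optimal zero-rate codes place their energy in every $(N+1)$th slot. They are thus strongly time-varying inputs, the kind for which the finite-memory model was introduced.

These are statements about the model \eqref{eq:channel}. The gain of the pulse train relies on the flat window, which is acknowledged as a simplification in \cite{agrell}. The logarithmic growth in Theorem~\ref{th:bounds} relies on noise that is stronger than the signal generating it. Neither effect is claimed for a physical fiber. They show that optimized codes can exploit features of a model that i.i.d.\ test signals do not reveal.

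The constants $100$, $0.9$, and $36$ have not been optimized. Outside the range of Theorem~\ref{th:exact}, we have only bounded $E_N(0,P)$. It also remains to find the rate at which the advantage of bursts disappears.

\appendices

\section{A Confusable Pair of Codewords}

In all appendices, power is measured in units of $P^*$, so that $\rho=r/s^*$. For two codewords, let
\begin{equation}
d_k=\frac{p_k+p'_k}{2(\rho_k+\rho'_k)}+g_k .
\end{equation}

\begin{lemma}\label{lem:pair}
Fix $N$, and consider codes of power $P$ with $n\to\infty$, $M\to\infty$, and $\Pe\le e^{-nE+o(n)}$. Along a subsequence, two codewords can be chosen from each code such that
\begin{equation}\label{eq:pair}
E\le\lim\frac1n\sum_{k=1}^nd_k ,
\end{equation}
and such that the empirical distribution of $((x_k,A_k),(x'_k,A'_k))$ converges weakly to $\E[\pi\otimes\pi]$ for some random probability measure $\pi$.
\end{lemma}
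\begin{IEEEproof}
Discard half of the codewords, so that each remaining one has error probability at most $2\Pe$. Choose $k$ uniformly from $1,\dots,n$, and let $S_i^{(n)}$ be the pair $(x_k,A_k)$ of the $i$th codeword. These random variables lie in the closed set $\mathcal S=\{(x,A):|x|^2\le LA\}$. They are tight, since $\E[A_k]\le P$. Along a subsequence, their finite-dimensional distributions therefore converge to those of a tight sequence $S_1,S_2,\dots$.

A tight sequence has a stably convergent subsequence \cite[Ch.~3]{hausler}. That is, there is a random probability measure $\pi$ such that, along this subsequence, $\E[Uf(S_i)]\to\E[U\int f\,d\pi]$ for all bounded random variables $U$ and bounded continuous functions $f$. Letting first $j\to\infty$ and then $i\to\infty$, we find that the law of $(S_i,S_j)$ tends to $\E[\pi\otimes\pi]$. A diagonal choice of $i<j$ and $n$ gives the required pairs.

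Let $W_k=\CN(x_k,\rho_k)$ and $W'_k=\CN(x'_k,\rho'_k)$. Let $V_k$ have density proportional to $\sqrt{W_kW'_k}$. It is Gaussian, with mean $c_k=(\rho'_kx_k+\rho_kx'_k)/(\rho_k+\rho'_k)$ and variance $\nu_k=2\rho_k\rho'_k/(\rho_k+\rho'_k)$. Thus,
\begin{equation}
D(V_k\|W_k)=\frac{|c_k-x_k|^2}{\rho_k}+\frac{\nu_k}{\rho_k}-1-\ln\frac{\nu_k}{\rho_k},
\qquad D(V_k\|W_k)+D(V_k\|W'_k)=2b_k .
\end{equation}
On $\mathcal S$, we have $|x|^2/\rho(A)\le Ls^*$. Hence $|c_k-x_k|^2/\rho_k$ is bounded, and $\nu_k/\rho_k\le2$. It follows that $\ln(V_k/W_k)$ has bounded variance under $V_k$, and so does $\ln(V_k/W'_k)$.

One of the two decoding regions has probability at most $1/2$ under $\prod_kV_k$. By Chebyshev's inequality,
\begin{equation}
2\Pe\ge\frac14\exp\Bigl(-\max\Bigl\{\sum_kD(V_k\|W_k),\sum_kD(V_k\|W'_k)\Bigr\}-O(\sqrt n)\Bigr).
\end{equation}
The two divergences, $b_k$, and $d_k$ are continuous functions on $\mathcal S^2$ of size $O(\ln(2+A_k+A'_k))$. They are therefore uniformly integrable, and their averages over $k$ converge to their expectations under the limit law. This law is symmetric, so both divergences have expectation $\E[b]$. Hence $E\le\E[b]$. Finally,
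\begin{equation}
\E[d]-\E[b]=\E\Bigl[\frac{\operatorname{Re}(X\overline{X'})}{\rho(A)+\rho(A')}\Bigr]
=\int_0^\infty\E\Bigl|\int xe^{-t\rho(A)}\,d\pi\Bigr|^2dt\ge0,
\end{equation}
which proves \eqref{eq:pair}.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{th:exact} and Corollary~\ref{cor:train}}\label{app:exact}

We assign an SNR deficit to every run, and then show that these deficits outweigh the terms $g_k$.

Let $\alpha=\kappa_NP\le0.9$. Let $\tau(t)=h(\alpha)+h'(\alpha)(t-\alpha)$ be the tangent of $h$ at $\alpha$, and put $T=\tau-h$. By \eqref{eq:der}, $T$ is nonnegative, vanishes only at $\alpha$, tends to infinity, and is convex on $[0,1.2]$.

Fix two codewords of power at most $P$. A bar denotes the mean of an unprimed quantity and its primed counterpart. For the run $\cB_j=\{j,\dots,j+N\}$, where $1-N\le j\le n$, define
\begin{equation}
u_k=\frac{p_k}{L},\qquad a_j=\sum_{k\in\cB_j}u_k,\qquad e_j=\frac{|a_j-a'_j|}{2},\qquad
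\Gamma_j=\tau(\bar a_j)-\sum_{k\in\cB_j}\frac{u_k+u'_k}{r(A_k)+r(A'_k)}.
\end{equation}
Every slot lies in $N+1$ runs, so $\sum_j\bar a_j\le n\alpha$ and $\sum_j\tau(\bar a_j)\le(n+N)h(\alpha)$. Consequently,
\begin{equation}\label{eq:meanterm}
\sum_{k=1}^n\frac{p_k+p'_k}{2(\rho_k+\rho'_k)}
=\frac{s^*}{2\kappa_N}\sum_j\bigl(\tau(\bar a_j)-\Gamma_j\bigr)
\le\frac{n+N}{2}s_{\kappa_N}(P)-\frac{s^*}{2\kappa_N}\sum_j\Gamma_j .
\end{equation}

We need two lower bounds on $\Gamma_j$. First, for $k\in\cB_j$,
\[
r(A_k)+r(A'_k)\ge r(a_j)+r(a'_j)=2\bigl(r(\bar a_j)+\bar a_je_j^2\bigr).
\]
Since $e_j\le\bar a_j$, this gives
\begin{equation}\label{eq:def1}
\Gamma_j-T(\bar a_j)\ge q(\bar a_j)e_j^2,\qquad
q(t)=\frac{t^2}{r(t)(r(t)+t^3)}.
\end{equation}
In particular, $\Gamma_j\ge0$. Second, the convexity of $r$ bounds the $k$th summand in $\Gamma_j$ by $\bar u_k/r(\bar A_k)$, where $\bar A_k\ge\bar a_j$. Using $(1/r)'=-h^2$, we obtain
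\begin{equation}\label{eq:def2}
\Gamma_j-T(\bar a_j)\ge\bar u_k\int_{\bar a_j}^{\bar A_k}h(v)^2dv
\qquad\text{for every }k\in\cB_j .
\end{equation}

\begin{lemma}\label{lem:local}
For $1\le k\le n$, $g_k\le36(\Gamma_{k-N}+\Gamma_k)$.
\end{lemma}
\begin{IEEEproof}
The runs $\cB_{k-N}$ and $\cB_k$ cover the window of $k$ and share only slot $k$. Call them $\cB_i$ and $\cB_j$, ordered so that $t=\bar a_i\ge y=\bar a_j$. Let $w=a_j-u_k$ and $w'=a'_j-u'_k$. Then $A_k=a_i+w$ and $\bar A_k=t+\bar w\le2t$.

Put $\Delta=|A_k-A'_k|/2\le2t$ and $\xi=\frac12|\ln r(A_k)-\ln r(A'_k)|$. Then $g_k\le\min\{\xi,\xi^2/2\}$, and
\begin{equation}\label{eq:xi}
\xi\le1.26\Delta,\qquad
\xi\le\tfrac14|A_k^3-A_k'^3|=\tfrac12\Delta(3\bar A_k^2+\Delta^2)\le8t^2\Delta .
\end{equation}

\emph{Case $t\ge1.2$.} The derivative of $\tau(t)$ with respect to $\alpha$ is $h''(\alpha)(t-\alpha)\le0$. Therefore,
\begin{equation}
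T(t)\ge h(0.9)+h'(0.9)(t-0.9)-h(1.2)\ge0.989+0.218(t-0.9)-0.966\ge0.07t .
\end{equation}
Hence $g_k\le2.52t\le36T(t)\le36\Gamma_i$.

\emph{Case $t<1.2$.} Write $\hat v=\min\{v,0.4\}$. The two bounds in \eqref{eq:xi} give $g_k\le5.12\,\hat t^{\,2}\Delta^2$. The number $\omega=|w-w'|/2$ satisfies $\omega\le\bar w$ and $\omega\le e_j+\bar u_k$, and hence $\omega^2\le e_j^2+2\bar u_k\bar w$. Since $\Delta\le e_i+\omega$,
\begin{equation}\label{eq:three}
g_k\le5.12\,\hat t^{\,2}\bigl(2e_i^2+4\bar u_k\bar w+2e_j^2\bigr).
\end{equation}

To bound the three terms, we use
\begin{equation}\label{eq:elem}
q(v)\ge1.9\hat v^2\quad(v\le1.2),\qquad
h(v)^2\ge1.25\hat v^2\quad(v\le2.4),\qquad
-h''(v)\ge7\hat v^2\quad(v\le1.2).
\end{equation}
Each left-hand side is log-concave as a function of $\ln v$, and its ratio to $v^2$ is decreasing. It thus suffices to check $v=0.4$ and the right endpoint. There, the values exceed $0.309$ and $0.39$ for $q$, $0.33$ and $0.207$ for $h^2$, and $1.28$ and $1.13$ for $-h''$. The required values are $0.304$, $0.2$, and $1.12$, respectively.

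By \eqref{eq:def1}, \eqref{eq:def2}, and \eqref{eq:elem},
\begin{equation}\label{eq:firsttwo}
\hat t^{\,2}(2e_i^2+4\bar u_k\bar w)\le\Bigl(\frac2{1.9}+\frac4{1.25}\Bigr)(\Gamma_i-T(t))\le4.6\,(\Gamma_i-T(t)).
\end{equation}
If $y\ge t/2$, then $\hat y\ge\hat t/2$, and \eqref{eq:def1} gives $2\hat t^{\,2}e_j^2\le(8/1.9)\Gamma_j$. If $y<t/2$, then $e_j\le t/2$, and the nonnegativity and convexity of $T$ give
\begin{equation}
T(t)+T(y)\ge T(t)+T(y)-2T\Bigl(\frac{t+y}2\Bigr)
\ge T(t)+T\Bigl(\frac t2\Bigr)-2T\Bigl(\frac{3t}4\Bigr)
\ge\frac{t^2}{16}\cdot\frac{7\hat t^{\,2}}4\ge\frac7{16}\hat t^{\,2}e_j^2 .
\end{equation}
In both cases, $2\hat t^{\,2}e_j^2\le4.6\,(T(t)+\Gamma_j)$. Together with \eqref{eq:three} and \eqref{eq:firsttwo}, this gives $g_k\le24(\Gamma_i+\Gamma_j)$.
\end{IEEEproof}

Lemma~\ref{lem:local} implies $\sum_kg_k\le72\sum_j\Gamma_j$. Since $s^*/(2\kappa_N)\ge75$, \eqref{eq:meanterm} yields
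\begin{equation}\label{eq:final}
\sum_{k=1}^nd_k\le\frac{n+N}{2}s_{\kappa_N}(P)-3\sum_j\Gamma_j .
\end{equation}
By Lemma~\ref{lem:pair}, $E_N(R,P)\le s_{\kappa_N}(P)/2$ for every $R>0$. Together with \eqref{eq:train}, this proves Theorem~\ref{th:exact}.

Suppose that Corollary~\ref{cor:train} fails. Then, for some $c>0$ and along a subsequence, at least a fraction $c$ of the codewords have at least $cn$ runs that are not $\delta$-pulsed. These codewords form codes whose size tends to infinity and whose error probability is at most $\Pe/c$. Lemma~\ref{lem:pair} and \eqref{eq:final} provide pairs of them with $\sum_j\Gamma_j=o(n)$.

If $\Gamma_j$ is small, then \eqref{eq:def1} forces both $a_j$ and $a'_j$ to be close to $\alpha$. For slots $k<l$ in $\cB_j$, we have $\bar A_k\ge\bar a_{k-N}+\bar u_l$. If $\Gamma_{k-N}$ is also small, then \eqref{eq:def2}, applied to $\cB_{k-N}$, forces $\bar u_k\bar u_l$ to be small. Hence $\cB_j$ is $\delta$-pulsed whenever $\Gamma_{j-N},\dots,\Gamma_j$ are below a threshold that depends only on $N$, $\alpha$, and $\delta$. This holds for all but $o(n)$ values of $j$, which is a contradiction.

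\section{Proof of Theorem~\ref{th:bounds}}\label{app:bounds}

The first lower bound is \eqref{eq:train}. For the second, take a binary code of positive rate, length $m$, relative distance $1/2-\delta$, and constant weight $m/2$. Such a code is obtained by following each word of a Gilbert--Varshamov code by its complement. Send a one as $b$ symbols of power $2P$, and a zero as $b$ zeros.

Any two codewords then have $\{A_k,A'_k\}=\{0,2P\}$ in at least $(1/2-\delta)m(b-2N)$ of the $mb$ slots. In each such slot,
\[
g_k=\ln\cosh\bigl(\tfrac12\ln(1+4P^3)\bigr)\ge\tfrac12\ln(1+4P^3)-\ln2.
\]
Letting $R\to0$, $b\to\infty$, and $\delta\to0$ gives the bound.

For the upper bound, apply Lemma~\ref{lem:pair} to codes of any fixed positive rate. Since $\rho_k+\rho'_k\ge2\rho(\bar A_k)$, Lemma~\ref{lem:budget} applied to the energies $\bar p_k$ shows that the first term of $d_k$ contributes at most $s_{\kappa_N}(P)/2$ to \eqref{eq:pair}.

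For the second term, let $F(v)=\pi(A>v)$. Markov's inequality gives $\E[F(v)]\le P/v$. Using $g\le\frac12|\ln r(A)-\ln r(A')|$ and \eqref{eq:der},
\begin{equation}
\E[g]\le\int_0^\infty(\ln r)'(v)\,\E[F(v)(1-F(v))]\,dv
\le\frac14\ln\frac{r(4P)}{r(0)}+\int_{4P}^\infty\frac{3P}{v^2}\,dv
=\frac14\ln(1+32P^3)+\frac34 .
\end{equation}

\section{Proof of Theorem~\ref{th:sandwich}}\label{app:sandwich}

\subsection{Lower Bounds}

Take an AWGN code of length $m$ and power $Q$. Use minimum-distance decoding with ties resolved by index, so that the decoding regions are convex. Keep the better half of the codewords, each of which has error probability at most $2\Pe$. We need two observations.

\emph{Weaker noise is harmless.} Suppose that the noise variance is reduced in some coordinates, in a way that may depend on the codeword. The original noise is the reduced noise plus an independent symmetric vector $\boldsymbol z$. If $\boldsymbol y$ lies outside a convex region, then so does at least one of $\boldsymbol y\pm\boldsymbol z$. The reduction therefore at most doubles each error probability.

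\emph{The energy can be spread evenly.} Given $\epsilon>0$, there is an $\ell_0$ with the following property for all large $m$. After a suitable unitary rotation, at least a fraction $e^{-\epsilon m}$ of the codewords have, for every $\ell\ge\ell_0$, energy at most $(1+\epsilon)\ell Q$ in each interval of at most $\ell$ symbols.

This follows by Elias--Bassalygo averaging. A uniformly random rotation maps a codeword $\bc$ to a vector distributed as $\|\bc\|\boldsymbol G/\|\boldsymbol G\|$, where the $G_k$ are i.i.d.\ $\CN(0,1)$. Partition the coordinates into intervals whose lengths are between $b$ and $2b$. For any $\epsilon'\in(0,1)$ and large $b$, Chebyshev's inequality and independence show that the mean of $|G_k|^2$ is within $\epsilon'$ of $1$ in all these intervals with probability at least $2^{-m/b}$. In that event, any $\ell$ consecutive symbols have energy at most $(\ell+4b)Q(1+\epsilon')/(1-\epsilon')$. Choosing $\epsilon'$, $b$, and $\ell_0$ in this order, and averaging over the rotation, proves the claim.

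To prove \eqref{eq:flat}, let $B=\min\{P,1\}$. Take AWGN codes that attain the right-hand side along a sequence of lengths, and scale them so that the noise variance is $\rho(B)$. Their power is $Q=(s_1(P)-\delta)\rho(B)<B$. For small $\epsilon$ and large $N$, the evenly spread subcode has rate at least $R$ and satisfies $A_k\le B$ for all $k$. The first observation completes the proof.

To prove \eqref{eq:burst}, let $B=\min\{\kappa P,1\}$ and scale in the same way. Now
\[
Q=(s_\kappa(P)/\lambda-\delta)\rho(B)<B/(\kappa\lambda)\le P/\lambda.
\]
Send the evenly spread subcode in bursts of $\ell=\lceil\lambda N/(1-\lambda)\rceil$ symbols, each followed by $N$ zeros. Pad with zeros to length $n=\lceil m/\lambda\rceil+\ell+N$. The power is at most $P$, and the rate is at least $R$ for small $\epsilon$ and large $m$. The window of a symbol in a burst meets no other burst. Since $\ell/L\to\kappa\lambda$, such a symbol has $A_k\le(1+\epsilon)\ell Q/L\le B$ for small $\epsilon$ and large $N$. The receiver ignores the empty slots, and the first observation again applies.

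\subsection{Upper Bound}\label{app:freeze}

From here on, $o(1)$ denotes a quantity that vanishes when first $n\to\infty$ and then $N\to\infty$, uniformly over the codes considered. Take a code of rate at least $R$ for \eqref{eq:channel}, and keep the better half of its codewords.

Let $\epsilon=N^{-1/2}$. For each codeword, put $y_0=0$ and $y_k=\epsilon^{-1}\ln(\rho_k/\rho(0))$ for $k\ge1$. Since $\sum_{k\in\mathbb Z}|A_k-A_{k-1}|\le2nP/L$, \eqref{eq:der} gives $\sum_{k=1}^n|y_k-y_{k-1}|\le1.26P\epsilon n$.

Define integers by $i_0=0$ and the following rule. If $|y_k-i_{k-1}|\le1$, keep $i_k=i_{k-1}$. Otherwise, reset $i_k$ to an integer nearest to $y_k$. Between successive resets, $y$ moves by more than $1/2$, so each jump of $i$ is at most three times that movement. Thus, $\sum_k|i_k-i_{k-1}|\le4P\epsilon n$. The number of such integer sequences is at most
\begin{equation}
\epsilon^{-4P\epsilon n}\Bigl(\sum_{l\in\mathbb Z}\epsilon^{|l|}\Bigr)^n=e^{o(1)n}.
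\end{equation}
Hence a subcode of rate at least $R-o(1)$ shares one sequence. With $v_k=\rho(0)e^{\epsilon i_k}$, all its codewords satisfy
\begin{equation}\label{eq:frozen}
|\ln(\rho_k/v_k)|\le\epsilon,\qquad k=1,\dots,n.
\end{equation}

Now replace the noise variances $\rho_k$ by $v_k$, and keep the decoder. At a noise vector $\boldsymbol z$, the ratio of the new density to the old one is at most $\exp(\epsilon n+(e^\epsilon-1)\Sigma)$, where $\Sigma=\sum_k|z_k|^2/v_k$. Under the new law, $\E[e^{\Sigma/2}]=2^n$. Splitting at $\Sigma=n/\sqrt\epsilon$ shows that each codeword has error probability at most
\begin{equation}\label{eq:transfer}
e^{o(1)n}\Pe+e^{-n\Omega_N},\qquad\Omega_N=\tfrac12N^{1/4}-\ln2 .
\end{equation}

The normalized words $c_k=x_k/\sqrt{v_k}$ therefore form a code for the unit-variance AWGN channel, with error probabilities bounded by \eqref{eq:transfer}. By \eqref{eq:frozen} and Lemma~\ref{lem:budget},
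\begin{equation}\label{eq:cenergy}
\|\bc\|^2\le n\bigl(s_{1/2}(P)+o(1)\bigr).
\end{equation}
For large $N$, it follows that $\min\{E_N(R,P)-o(1),\Omega_N\}\le\EG(R-\delta,s_{1/2}(P)+\delta)$. The right-hand side is finite and $\Omega_N\to\infty$, which proves \eqref{eq:upper}.

\section{Proof of Theorem~\ref{th:high}}\label{app:high}

The lower bound follows from \eqref{eq:flat}, \eqref{eq:Gsp}, and the continuity of $\Esp$. For the converse, we first show that no energy profile improves on a constant one.

\subsection{Two Inequalities}

\begin{lemma}\label{lem:log}
If $s=s_1(P)\ge36$ and $\sum_{k=1}^np_k\le nP$, then
\begin{equation}
\sum_{k=1}^n\ln\Bigl(1+\frac{p_k}{3\rho(A_k)}\Bigr)\le(n+2N)\ln\Bigl(1+\frac s3\Bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\sigma=s/3\ge12$. It suffices to prove, without any power constraint, that
\begin{equation}\label{eq:peak}
\sum_{k=1}^n\ln\Bigl(1+\frac{\sigma p_k}{r(A_k)}\Bigr)\le(n+2N)\ln(1+\sigma).
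\end{equation}
For $P\ge1$, this is the claim. For $P<1$, we have $\rho(A)=\rho(P)(1-a+a\,r(A/P))$ with $a=P^3/r(P)\in(0,1)$. Since $\ln(1+c/w)$ is convex in $w$,
\[
\ln\Bigl(1+\frac{p_k}{3\rho(A_k)}\Bigr)
\le(1-a)\ln\Bigl(1+\frac{\sigma p_k}{P}\Bigr)+a\ln\Bigl(1+\frac{\sigma p_k/P}{r(A_k/P)}\Bigr).
\]
We then sum over $k$, applying Jensen's inequality to the first term and \eqref{eq:peak} to the second.

To prove \eqref{eq:peak}, append $2N$ zeros and extend the energies periodically. Let $\chi(t)=t$ for $t\le1$ and $\chi(t)=1+\ln t$ for $t\ge1$. This function is concave and subadditive. The function $\psi(t)=\chi(t)-1-\ln t$ is nonnegative and vanishes for $t\ge1$. Put $\mu=\sigma/(1+\sigma)$ and $y_k=(1-\mu)r(A_k)$, and define
\begin{equation}
f_k=\ln\Bigl(1+\frac{\sigma p_k}{r(A_k)}\Bigr)-\psi(y_k)
=1+\ln(\mu p_k+y_k)-\chi(y_k)\le\chi(\mu p_k).
\end{equation}
We will show that, for every $j$,
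\begin{equation}\label{eq:window}
\frac1L\sum_{|k-j|\le N}f_k+\psi(y_j)\le\ln(1+\sigma).
\end{equation}
Summing \eqref{eq:window} over one period gives \eqref{eq:peak}.

\emph{Case $y_j\ge1$.} Here $\psi(y_j)=0$. Split the window into its two runs, giving slot $j$ weight $1/2$ in each. If one of them has weighted mean power $2t$, then all its slots have $A_k\ge t$. By Jensen's inequality, the weighted mean of $f_k$ over it is at most
\[
\min\{\chi(2t),\ \ln(1+2\sigma h(t))\}.
\]
For $t\le2.3$, the first entry is at most $1+\ln4.6<\ln13$. For $t\ge2.3$, we have $h(t)<1/2$. This proves \eqref{eq:window}.

\emph{Case $y_j<1$.} Let $t=A_j$. By Jensen's inequality, it suffices to show that
\begin{equation}\label{eq:scalar}
\chi(\mu t)+y_j-1\le\ln r(t).
\end{equation}
For $t\le2$, this follows if $G(t)=\ln r(t)+1-\mu t-(1-\mu)r(t)$ is nonnegative. We have
\[
G'(t)=\frac{t^2(1-(1-\mu)r(t))}{r(t)}-\mu.
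\]
On $(0,2]$, the first term is log-concave in $\ln t$. At $t=1$, it equals $\mu$ and has positive derivative. Hence $G$ decreases on $[0,1]$, and its minimum on $[1,2]$ is at an endpoint. Now $G(1)=0$ and $G(2)=\ln(10/3)-1-\frac43(1-\mu)>0$.

For $t\ge2$, write $r=r(t)\ge10/3$. Then $\chi(\mu t)\le1+\frac13\ln(3r)$ and $y_j\le\min\{1,r/13\}$. Thus, \eqref{eq:scalar} follows from $\frac23\ln r-\frac13\ln3\ge\min\{1,r/13\}$. This holds at $r=10/3$ and $r=13$, and hence for all $r\ge10/3$ by concavity and monotonicity.
\end{IEEEproof}

\begin{lemma}\label{lem:tangent}
Let $s\ge36$, $0<\theta<1$, and $I_\theta(s)\ge\ln(s/2)$. Then there is a $K\in(0,2)$ such that, for all $z\ge0$,
\begin{equation}
I_\theta(z)\le I_\theta(s)+K\bigl(\ln(1+z/3)-\ln(1+s/3)\bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Differentiation in \eqref{eq:Esp} shows that the minimizing $\beta\ge1$ solves
\begin{equation}\label{eq:beta}
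\theta z=\frac{\beta(\beta-1)}{\beta-1+\theta}.
\end{equation}
It increases with $z$ and satisfies $\beta\ge\theta z$. Moreover, $I'_\theta(z)=\theta/\beta$, so
\begin{equation}
J(z):=(z+3)I'_\theta(z)=1+\theta\Bigl(\frac3\beta-\frac1{\beta-1+\theta}\Bigr).
\end{equation}
The derivative of the last expression has the sign of $(\beta/(\beta-1+\theta))^2-3$, which decreases in $\beta$. Thus, $J$ first increases, possibly on an empty interval, and then decreases. At $z=s$, we have $\beta\ge\theta s\ge I_\theta(s)\ge\ln18>2.8$, where the second inequality follows by taking $m=1$ in \eqref{eq:Esp}. Since $(2.8/1.8)^2<3$, the point $s$ lies in the decreasing part.

Let $K=J(s)\le1+3/s$ and $\Phi(z)=I_\theta(z)-K\ln(1+z/3)$. Since $\Phi'$ has the sign of $J-K$, the maximum of $\Phi$ is attained at $0$ or at $s$. We have $\Phi(0)=0$ and
\begin{equation}
\Phi(s)\ge\ln\frac{s/2}{1+s/3}-\frac3s\ln\Bigl(1+\frac s3\Bigr)
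\ge\ln\frac{18}{13}-\frac{\ln13}{12}>0 .
\end{equation}
Hence the maximum is at $s$.
\end{IEEEproof}

\subsection{A Common Energy Profile}

Start from the normalized subcode of Appendix~\ref{app:freeze}. Cut $1,\dots,n$ into cells at the jumps of $v_k$ and at the multiples of $b=\lceil\sqrt N\rceil$. There are $o(1)n$ cells. By \eqref{eq:cenergy}, the integer parts of the cell energies of $\bc$ form a nonnegative integer vector with $o(1)n$ entries and sum $O(n)$. There are $e^{o(1)n}$ such vectors. We may thus pass to a further subcode, still of rate at least $R-o(1)$, in which any two words differ in energy by at most $1$ in every cell.

Fix one word of this subcode. Let $\tilde p_k$ be the mean of its unnormalized energies over the cell containing $k$. Let $\tilde A_k$ be the window powers of $\tilde p$, and put $z_k=\tilde p_k/v_k$. The averaging moves energy by at most $b$ slots, so $\sum_k|\tilde A_k-A_k|\le2bnP/L$. By \eqref{eq:der} and \eqref{eq:frozen}, $\sum_k|\ln(v_k/\rho(\tilde A_k))|=o(1)n$. Since $\ln(1+c/w)$ is $1$-Lipschitz in $\ln w$, Lemma~\ref{lem:log} gives
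\[
\frac1n\sum_k\ln(1+z_k/3)\le\ln(1+s/3)+o(1).
\]
Choose $\theta_0\in(0,1)$ with $I_{\theta_0}(s)=\ln(s/2)$. Lemma~\ref{lem:tangent} now yields
\begin{equation}\label{eq:profile}
\frac1n\sum_kI_\theta(z_k)\le I_\theta(s)+o(1)\qquad\text{uniformly for }\theta_0\le\theta<1 .
\end{equation}

\subsection{Change of Measure}

For $\theta\in[\theta_0,1]$, let $\beta_k$ solve \eqref{eq:beta} at $z=z_k$. Put $m_k=(\beta_k-1+\theta)/\theta\ge1$ and $\nu_k=m_k/\beta_k\le1/\theta$. Define
\begin{equation}
W_{\bc}=\prod_k\CN(c_k,1),\qquad U=\prod_k\CN(0,m_k),\qquad
V_{\bc}=\prod_k\CN(\theta\nu_kc_k,\nu_k).
\end{equation}
The density of $V_{\bc}$ is proportional to $W_{\bc}^\theta U^{1-\theta}$.

The divergences $D(V_{\bc}\|U)$ and $D(V_{\bc}\|W_{\bc})$ are affine in the energies $|c_k|^2$, with coefficients $\theta^2\nu_k^2/m_k$ and $(1-\theta\nu_k)^2$. These coefficients lie in $[0,1]$ and are constant on each cell. Let $n\mathsf R(\theta)$ and $n\mathsf E(\theta)$ be the values of the two divergences when $|c_k|^2=z_k$. For every word of the subcode, the divergences are within $o(1)n$ of these values.

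The functions $\mathsf R$ and $\mathsf E$ are continuous and nonnegative, and $\mathsf E(1)=0$. The identity
\[
\theta D(V_{\bc}\|W_{\bc})+(1-\theta)D(V_{\bc}\|U)=-\ln\int W_{\bc}^\theta U^{1-\theta}
\]
shows that, for $\theta<1$,
\begin{equation}\label{eq:split}
\mathsf R(\theta)+\frac{\theta}{1-\theta}\mathsf E(\theta)=\frac1n\sum_kI_\theta(z_k).
\end{equation}

Since $\Rcr(s)>\ln(s/2)$, we can fix $R'$ with $\ln(s/2)<R'<R$. By \eqref{eq:profile} and \eqref{eq:split}, $\mathsf R(\theta_0)<R'$ for large $N$ and $n$. Take the largest $\theta\le1$ with $\mathsf R(\theta)\le R'$. Either $\theta=1$ and $\mathsf E(\theta)=0$, or $\mathsf R(\theta)=R'$ and \eqref{eq:profile} and \eqref{eq:split} apply. In both cases,
\begin{equation}
\mathsf E(\theta)\le\Esp(R',s)+o(1).
\end{equation}

Some word $\bc$ of the subcode has a decoding region $\mathcal D$ with $U(\mathcal D)\le e^{-n(R-o(1))}$. Under $V_{\bc}$, both $\ln(V_{\bc}/U)$ and $\ln(V_{\bc}/W_{\bc})$ have variance $O(n+\|\bc\|^2)=O(n)$, because $\nu_k\le1/\theta_0$. Chebyshev's inequality first gives
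\[
V_{\bc}(\mathcal D)\le\tfrac18+e^{n(R'+o(1))}U(\mathcal D)\le\tfrac14
\]
for large $N$ and $n$. Applied a second time, it gives
\begin{equation}
W_{\bc}(\mathcal D^{\mathrm c})\ge\tfrac12e^{-n(\Esp(R',s)+o(1))}.
\end{equation}
Comparing this with \eqref{eq:transfer} yields $\limsup_NE_N(R,P)\le\Esp(R',s)$. Letting $R'\uparrow R$ completes the proof.

\end{document}
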